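# A Memory–Complexity Tradeoff for Linearly Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of keeping a first-order method light in linearly constrained nonconvex optimization. In dimension $d$, a method that stores the constraint matrix needs only $d$ matrix-vector products, whatever the accuracy $\epsilon$. We prove that every randomized method with $d\le M\le cd^2$ bits of memory needs $\Omega(\epsilon^{-2}\min\{\kappa,d/\sqrt M\})$ products to find an $\epsilon$-stationary point, where $\kappa$ is the condition number of the constraints. The bound holds even when gradients are exact and $e^{c\sqrt d}$ of them are allowed. It is tight up to a logarithmic factor when $M\le d^2/\kappa^2$. For matrices whose singular values do not cluster at zero, a two-level method attains it up to logarithmic factors over the whole range from nearly linear to quadratic memory, with the optimal $O(\epsilon^{-4})$ stochastic gradients.

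## I. Introduction

Methods for constrained learning, control and network problems are often designed to be light. They keep a few vectors and touch the constraint matrix only through products. Their guarantees typically deteriorate with the conditioning of the constraints, and it is natural to ask whether a better light method could avoid this.

We study the question for
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[f(x;\xi)]\quad\text{s.t. } Ax=b, \tag{1}$$
where $f$ is smooth and possibly nonconvex, and $A\in\mathbb R^{m\times d}$. The objective is accessed through gradients $g(x;\xi)=\nabla f(x;\xi)$ with independent samples.

**Assumption 1.** For all $x$, $\mathbb E\,g(x;\xi)=\nabla f(x)$ and $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

### A. Related Works

Qiu, Maithripala and Lin [1] propose a momentum-based augmented Lagrangian method for (1) that keeps a primal, a dual and a momentum vector. They state an $O(\epsilon^{-4})$ bound whose constant depends on the smallest nonzero eigenvalue of $A^{\rm T}A$. The method of [2] is similarly light.

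A lower bound of order $\kappa\epsilon^{-2}$ is known for linear-span methods [3], [4]. Its instances have dimension of order $\kappa\epsilon^{-2}$. This is unavoidable when memory is free, since $d$ products reveal $A$. The unconstrained lower bounds of [5], [6] also use dimension polynomial in $1/\epsilon$, and the low-dimensional case is studied in [7]. None of these results shows that a light method must keep returning to a matrix of given size.

Optimization with limited memory was posed as a problem in [8], and tradeoffs are proved in [9]–[11]. These concern nonsmooth convex or feasibility problems, in which a call exposes a single row of a hidden matrix. Results for full matrix-vector products, such as [13]–[16], do not restrict memory.

Our proof borrows several ideas. Cutting a run into segments and enumerating their initial states goes back to [12], and forcing the repeated recovery of null vectors is the idea of [9]. Likelihood-ratio bounds for adaptive products appear in [13], and the reduction to a smaller random matrix appears in [14]. Hidden directions, soft projection and Bernoulli noise come from [5], [6]. The transfer matrix and its Poisson kernel are classical [17]–[19]. Our upper bound combines inexact projection [4], coarse-space correction [20] and randomized range finding [21].

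### B. Contributions

- We prove that $M$-bit methods need $\Omega(\epsilon^{-2}\min\{\kappa,d/\sqrt M\})$ products (Theorem 2). To our knowledge, this is the first memory lower bound for (1). It covers every finite-precision implementation of [1] and [2], with any momentum or multiplier rule. The dimension may be polylogarithmic in $1/\epsilon$.
- We give upper bounds (Theorem 1) that match up to logarithmic factors. They match for all matrices when $M\le d^2/\kappa^2$, and over the whole memory range under a spectral condition that the hard instances satisfy.

### C. Notation

The symbols $c,C$ denote positive absolute constants that may change from line to line. Norms are Euclidean or spectral, and $P$ is the orthogonal projector onto $\ker A$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ and write $U^*$ for the conjugate transpose. The Haar probability of a set $\mathcal B$ in the unitary group $\mathrm U(k)$ is $|\mathcal B|$.

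## II. Algorithm Development

We start from a feasible point, translated to the origin, and scale $A$ so that both KKT residuals have the same units.

**Assumption 2.** The function $f$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $b=0$. The matrix $A$ has full row rank and singular values in $[L,\kappa L]$.

The next condition is used only where stated. It is typical of square Gaussian matrices [22] and of first-difference operators. Here $\Theta$ is a fixed, sufficiently large absolute constant.

**Assumption 3.** For every $t>0$, at most $\Theta td$ singular values of $A$ are at most $t\kappa L$.

Throughout,
$$T=L\Delta/\epsilon^2\ge1,\qquad B=\log\big(2d\kappa T(1+\sigma/\epsilon)\big).$$

### A. Algorithms with Limited Memory

An *$M$-bit algorithm* carries a state in $\{0,1\}^M$ between calls. It also has free access to the problem parameters, the step counter and a read-only random seed of any length. From these data it chooses one of three actions:

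- a *gradient call*, which returns $f(x;\xi)$ and $g(x;\xi)$ for a fresh $\xi$;
- a *product call*, which returns $Ax$ and $A^{\rm T}\mu$;
- termination with an output.

The next state is any measurable function of the same data and the answer. Queries and answers are exact, and computation between calls is unrestricted. We write $N_g$ and $N_A$ for the maximal numbers of gradient and product calls.

### B. Implicit Two-Level Projection

For the upper bounds, choose units in which $L=\epsilon=1$. Projection onto $\ker A$ requires solving a system with $W=AA^{\rm T}/\kappa^2$.

Fix $q\in[1,\kappa]$, and let $\lambda=q^{-2}$, $k=\lceil\Theta d/q\rceil$ and $j=\lceil CB\rceil$. Read a standard Gaussian matrix $\Omega\in\mathbb R^{m\times2k}$ from the seed, and define
$$G=(W+\lambda I)^{-1},\quad V=(\lambda G)^j\Omega,\quad \Sigma=V^{\rm T}WV+2^{-j}I,\quad Y=G+V\Sigma^{-1}V^{\rm T}.$$
Only $\Sigma$ is stored. The matrix $G$ is applied by the constant-step accelerated gradient method [23], and $V$ is applied through $G$. We solve $W\mu=y$ by
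$$\mu\leftarrow\mu+\tfrac12Y(y-W\mu). \tag{2}$$

**Algorithm 1** (Two-Level Projected Gradient Method)

1. Set $x^0=0$ and $K=\lceil CT\rceil$. Draw $R$ uniformly from $\{0,\dots,K-1\}$. If $q<\kappa$, form $\Sigma$ column by column.
2. For $r=0,\dots,R$:
   - Let $g^r$ be the average of $\lceil C(1+\sigma^2)\rceil$ stochastic gradients at $x^r$.
   - Approximately solve $W\mu^r=\kappa^{-2}A(x^r-g^r)$, by (2) if $q<\kappa$ and by the accelerated method if $q=\kappa$.
   - Set $x^{r+1}=x^r-g^r-A^{\rm T}\mu^r$.
3. Return $(x^R,\mu^R)$.

Every stored number is rounded to $O(B)$ bits in fixed point.

### C. First-order Condition

As in [1], a point $x$ is *$\epsilon$-stationary* if, for some $\mu$,
$$\|\nabla f(x)+A^{\rm T}\mu\|\le\epsilon,\qquad\|Ax-b\|\le\epsilon .$$
Under Assumption 2, this implies $\|P\nabla f(x)\|\le\epsilon$ and $\operatorname{dist}(x,\ker A)\le\epsilon/L$. An algorithm *solves* an instance if it returns such a point with probability at least $1/2$.

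## III. Convergence Analysis

### A. Auxiliary Lemmas

**Lemma 1.** Under Assumptions 2 and 3, with probability at least $0.9$,
$$(2j+11)^{-1}W^{-1}\preceq Y\preceq2W^{-1}.$$

*Proof.* Both summands of $Y$ are at most $W^{-1}$. For the other inequality, we use the identity
$$y^{\rm T}Y^{-1}y=\min_z\big\{z^{\rm T}\Sigma z+(y-Vz)^{\rm T}(W+\lambda I)(y-Vz)\big\}.$$
Let $\Omega_1$ be the component of $\Omega$ in the eigenspaces of $W$ with eigenvalues at most $\lambda$. It is Gaussian with at most $k$ rows. With probability at least $0.9$, it has a right inverse of norm at most $C$, and $\|\Omega\|\le C\sqrt d$.

Let $y_0$ be the component of $y$ with eigenvalues at most $\lambda/j$. On that space $(\lambda G)^j\succeq I/e$. We can therefore choose $z$ with $\Omega_1z=(\lambda G)^{-j}y_0$ and $\|z\|\le C\|y\|$.

On eigenvalues above $\lambda$, $(\lambda G)^j\preceq2^{-j}I$. Hence $\|Vz-y_0\|^2$ and $2^{-j}\|z\|^2$ are both at most $\|y\|^2/\kappa^2\le y^{\rm T}Wy$. The two terms in the minimum are then at most $5y^{\rm T}Wy$ and $(2j+6)y^{\rm T}Wy$. ∎

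**Lemma 2.** Let Assumptions 1 and 2 hold, and let $\eta=1/(C\kappa)$. Suppose each $x^{r+1}$ is within $\eta$ of both $x^r-g^r-A^{\rm T}\mu^r$ and $P(x^r-g^r)$. Then the output is $1$-stationary with probability at least $0.9$.

*Proof.* Put $\bar x^r=Px^r$ and $\delta_r=\|g^r-\nabla f(x^r)\|$. Then $\|x^r-\bar x^r\|\le\eta$, so $\|Ax^r\|\le1$. Moreover, $\bar x^{r+1}=\bar x^r-P\nabla f(\bar x^r)+e^r$, where $e^r\in\ker A$ and $\|e^r\|\le\delta_r+2\eta$. Smoothness gives
$$f(\bar x^{r+1})\le f(\bar x^r)-\tfrac12\|P\nabla f(\bar x^r)\|^2+\tfrac12\|e^r\|^2. \tag{3}$$
Thus $\mathbb E\|P\nabla f(\bar x^R)\|^2\le2T/K+\max_r\mathbb E\|e^r\|^2$. We also have
$$\|\nabla f(x^r)+A^{\rm T}\mu^r\|\le\|P\nabla f(\bar x^r)\|+2\delta_r+5\eta .$$
Since $\mathbb E\delta_r^2\le1/C$, Markov's inequality proves the claim for large $C$. ∎

### B. Oracle Complexity

**Theorem 1.** Under Assumptions 1 and 2, problem (1) is solved with $N_g=O(T(1+\sigma^2/\epsilon^2))$ and any one of the following:

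- (a) $M=O(dB)$ and $N_A=O(T\kappa B)$;
- (b) $M=O((d+d^2/q^2)B)$ and $N_A=O((Tq+d)B^4)$, for any $q\in[1,\kappa]$, if Assumption 3 holds;
- (c) $M=O(d^2B)$ and $N_A=d$.

*Proof.* With probability at least $0.9$, every sample error is at most $\sigma\sqrt{10N_g}$. On this event, (3) and $\|\nabla f\|^2\le2(f-\inf f)$ inductively bound all iterates and gradients by $2^{O(B)}$. Inner accuracy $2^{-CB}$ then gives the hypotheses of Lemma 2. Formally, we apply that lemma to the process in which any inaccurate step is replaced by an exact one.

The accelerated method reaches this accuracy in $O(\kappa B)$ steps for $W$, and in $O(qB)$ steps for $W+\lambda I$. Applying $Y$ therefore costs $O(qB^2)$ products. By Lemma 1, iteration (2) contracts by $1-1/(4j+22)$ in the $W$-norm, so it needs $O(B^2)$ steps. Forming $\Sigma$ costs $O(kqB^2)$ products. The storage consists of $O(1)$ vectors and $\Sigma$.

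It remains to control rounding. In each eigendirection, the accelerated method is a linear recursion with a bounded $2\times2$ matrix of spectral radius at most one. Its $t$-th power has norm $O(t)$. The map $\lambda G$ and iteration (2) are contractions, and $\|\Sigma^{-1}\|\le2^j$. Errors are thus amplified by at most $2^{O(B)}$, so $O(B)$ bits suffice. The total failure probability is at most $0.3$, which proves (a) and (b).

For (c), read and round the columns of $A$, and run (a) on the stored copy. The discrepancy is one more rounding error. ∎

## IV. Lower Bound Analysis

The constraints will hide a $k\times k$ unitary matrix. The objective will let an algorithm advance only by presenting columns of this matrix, cyclically, about $T$ times. An algorithm with far fewer than $k^2$ bits must recompute them in every cycle.

### A. Auxiliary Lemmas for the Constraints

Let $U$ be Haar distributed in $\mathrm U(n)$. Let $J$ consist of the first $k$ columns of the identity, and put $\Pi=I-JJ^*$. Almost surely $I-\Pi U$ is invertible, since its determinant is a nonzero analytic function of $U$. Define the *transfer matrix* $Z=Z(U)$ by
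$$w=J\alpha+\Pi Uw,\qquad Z\alpha=J^*Uw. \tag{4}$$
The identity $\|w\|=\|Uw\|$ shows that $Z$ is unitary. For $Q\in\mathrm U(k)$, replacing $U$ by $(JQJ^*+\Pi)U$ replaces $Z$ by $QZ$. Hence $Z$ is Haar distributed.

We use the following classical fact [18], [19]. Let $\|Z_0\|<1$, $D=(I-Z_0^*Z_0)^{1/2}$ and $D_*=(I-Z_0Z_0^*)^{1/2}$. The map
$$\mathcal M(Z')=Z_0+D_*Z'(I+Z_0^*Z')^{-1}D$$
sends Haar measure on $\mathrm U(k)$ to the measure with density
$$\mathcal P(\tilde Z)=\frac{\det(I-Z_0^*Z_0)^k}{|\det(I-Z_0^*\tilde Z)|^{2k}}. \tag{5}$$

**Lemma 3.** Let $n>t+8k$. Suppose the event $\mathcal E$ is determined by $t$ adaptive deterministic products with $U$ or $U^*$. Then, for every Borel set $\mathcal B\subseteq\mathrm U(k)$,
$$\Pr(\mathcal E,\ Z\in\mathcal B)\le|\mathcal B|\sqrt{\Pr(\mathcal E)}\,\exp\frac{8tk^2}{n-t-8k}.$$

*Proof.* We use induction on $t$. The case $t=0$ holds because $Z$ is Haar.

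We may take the first query to be a unit vector. It reveals a relation $Ux=y$, where one of $x,y$ is fixed and the other is uniform on the sphere. Given this relation, the restriction $U':x^\perp\to y^\perp$ is Haar. Each later product amounts to one product with $U'$ or its adjoint.

For $\alpha\in\mathbb C^k$ and $w_{\rm out}\in y^\perp$, the equations
$$o=\zeta y+w_{\rm out},\qquad w=J\alpha+\Pi o,\qquad\zeta=x^*w$$
almost surely have a unique solution. Put $\beta=J^*o$ and $w_{\rm in}=w-\zeta x$. Expanding $\|w\|^2$ and $\|o\|^2$ in two ways gives
$$\|\beta\|^2+\|w_{\rm in}\|^2=\|\alpha\|^2+\|w_{\rm out}\|^2.$$
So $(\alpha,w_{\rm out})\mapsto(\beta,w_{\rm in})$ is unitary. Its upper left block is
$$Z_0=\frac{J^*y\,x^*J}{1-x^*\Pi y},$$
and $\|Z_0\|<1$ almost surely, by the Cauchy–Schwarz inequality.

By the CS decomposition, there are orthonormal bases of $x^\perp$ and $y^\perp$, depending only on $x,y$, in which this map reads
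$$\beta=Z_0\alpha+D_*J^*w_{\rm out},\qquad w_{\rm in}=J(D\alpha-Z_0^*J^*w_{\rm out})+\Pi w_{\rm out}.$$
Here $J$ and $\Pi$ are taken in dimension $n-1$. The solution of (4) has $w_{\rm out}=U'w_{\rm in}$. The second equation is then (4) for $U'$, with input $D\alpha-Z_0^*J^*w_{\rm out}$. Solving it gives $Z(U)=\mathcal M(Z(U'))$.

By induction and (5),
$$\Pr(\mathcal E,\ Z\in\mathcal B\mid x,y)\le\sqrt{\Pr(\mathcal E\mid x,y)}\ \exp\Big(\frac{8(t-1)k^2}{n-t-8k}\Big)\int_{\mathcal B}\mathcal P(\tilde Z)\,d\tilde Z .$$
By Fubini's theorem and Cauchy–Schwarz, it suffices to show that, for each $\tilde Z$,
$$\mathbb E\,\mathcal P(\tilde Z)^2\le\exp\frac{16k^2}{n-8k}. \tag{6}$$

Since $Z_0$ has rank at most one,
$$\mathcal P(\tilde Z)\le|1-x^*\Pi y|^{2k}\,\big|1-x^*(\Pi+J\tilde Z^*J^*)y\big|^{-2k}.$$
Each of the two inner products is a rotation-invariant variable $X$ with $\mathbb E|X|^{2i}\le i!/(n)_i$, where $(n)_i$ is the rising factorial. Put $a=4k$. The binomial series and Gauss's summation formula give
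$$\mathbb E|1-X|^{\pm2a}\le\sum_{i\ge0}\frac{(a)_i^2}{i!\,(n)_i}=\frac{\Gamma(n)\Gamma(n-2a)}{\Gamma(n-a)^2}=\prod_{i=1}^a\Big(1+\frac a{n-a-i}\Big)\le e^{a^2/(n-2a)} .$$
Another application of Cauchy–Schwarz proves (6). ∎

From now on, $k$ is even and $k\le n/32$. Put $\gamma=10^{-8}k/n$. For $(\alpha,\beta,u)\in\mathbb C^k\times\mathbb C^k\times\mathbb C^n$, define a damped form of (4):
$$A_0(\alpha,\beta,u)=\big(u-(1-\gamma)\Pi Uu-\sqrt\gamma J\alpha,\ \ J^*Uu-\sqrt\gamma\beta\big).$$
A product call to $A_0$ needs one product with $U$ and one with $U^*$.

The *key* $z_i$ is the point nearest to $Ze_i$ in a fixed finite $0.02$-net of the unit sphere of $\mathbb C^k$. Let $w_i$ solve (4) for $\alpha=e_i$. Let $\mathcal I$ be the set of the $k/2$ indices with smallest $\|w_i\|$.

**Lemma 4.**

- (a) $A_0$ has full row rank and singular values in $[\gamma/2,3]$.
- (b) Its kernel is a graph $\{(\alpha,Z_\gamma\alpha,u(\alpha))\}$, with $\|Z_\gamma\alpha\|\le\|\alpha\|$ and $\|u(\alpha)\|\le\|\alpha\|$.
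- (c) With probability at least $0.9$, $\|Z_\gamma e_i-z_i\|\le0.05$ for all $i\in\mathcal I$.
- (d) With probability at least $0.9$, for all $t>0$, at most $Ctn$ singular values of $A_0$ are at most $3t$.

*Proof.* (a) Clearly $\|A_0\|^2\le7$. To solve $A_0(\alpha,\beta,u)=(r_1,r_2)$, take $\alpha=0$. Then $\|u\|\le\|r_1\|/\gamma$, and
$$\|J^*Uu\|^2=\|u\|^2-\|\Pi Uu\|^2\le2\|u\|\|r_1\|\le2\|r_1\|^2/\gamma .$$
With $\beta=(J^*Uu-r_2)/\sqrt\gamma$, the solution has norm at most $2\|(r_1,r_2)\|/\gamma$.

(b) On the kernel, $\alpha$ determines $w=u/\sqrt\gamma$ and $\beta$. From $\|w\|=\|Uw\|$ we obtain $\|\alpha\|^2-\|\beta\|^2\ge\gamma\|\Pi Uw\|^2$. Both bounds follow, since $\|u\|^2=\gamma\|\beta\|^2+\gamma\|\Pi Uw\|^2$.

(c) Since $(\Pi U)(\Pi U)^*=I-JJ^*$, we have
$$\|(\Pi U)^iJ\|_F^2=\|(\Pi U)^i\|_F^2-\|(\Pi U)^{i+1}\|_F^2.$$
Invariance under $U\mapsto e^{\mathrm i\phi}U$ removes the cross terms in the Neumann series. Hence $\mathbb E\|(I-r\Pi U)^{-1}J\|_F^2\le n$ for $0<r<1$, and Fatou's lemma gives $\mathbb E\sum_i\|w_i\|^2\le n$. With probability at least $0.9$, therefore, $\|w_i\|^2\le20n/k$ on $\mathcal I$.

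Let $w$ be the damped solution for $\alpha=e_i$. The identity $\langle w_i,w\rangle=\langle Uw_i,Uw\rangle$ yields
$$|1-\langle Ze_i,Z_\gamma e_i\rangle|=\gamma|\langle\Pi Uw_i,\Pi Uw\rangle|\le\sqrt\gamma\|w_i\|.$$
Thus $\|Ze_i-Z_\gamma e_i\|^2\le2\sqrt{20\gamma n/k}\le0.03^2$.

(d) By (a), assume $t\ge\gamma/6$, so that $k\le Ctn$. An $n\times n$ block of $A_0$ differs from $I-(1-\gamma)U$ by a matrix of rank $k$. By interlacing, the count over $\mathbb C$ is at most $2k$ plus the number of eigenvalues of $U$ within $9t$ of $1$. The law of these eigenvalues is rotation invariant. The weak-type Hardy–Littlewood inequality for their counting measure therefore bounds this number by $Ctn$ for all $t$, with probability at least $0.9$. ∎

A *key test* at $\beta$ returns $(i,z_i)$ if $\|\beta-z_i\|<1/2$, and returns nothing otherwise. At most one index qualifies.

**Lemma 5.** Let $1\le\ell\le k/2$, $Q\le\ell n/(512k)$ and $Nk\le e^{k/8}$. A deterministic procedure with at most $Q$ product calls and $N$ key tests obtains $\ell$ distinct keys with probability at most $e^{-\ell k/8}$.

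*Proof.* For each possible key list $z$, let $\mathcal B_z$ be the set of unitary matrices that round to $z$. Let $\mathcal E_z$ be the event that the procedure succeeds when its tests are answered from the fixed list $z$. This event is determined by $2Q$ products. Since $n-2Q-8k\ge n/2$, Lemma 3 and Jensen's inequality give
$$\sum_z\Pr(\mathcal E_z,\ Z\in\mathcal B_z)\le e^{\ell k/16}\Big(\sum_z|\mathcal B_z|\Pr(\mathcal E_z)\Big)^{1/2}. \tag{7}$$
The last sum is the success probability when the keys come from a Haar matrix $\tilde Z$ independent of $U$.

In that experiment, fix $U$. Also fix the times and indices of the first $\ell$ new keys, for which there are at most $(Nk)^\ell$ choices. The test that finds the $r$-th new key is then a function of the previous $r-1$ keys.

Given the corresponding columns of $\tilde Z$, the next column is uniform on the sphere of a complex subspace of dimension $k-r+1$. It must lie within $0.52$ of the complex line through the projected test point. Its squared distance to that line has law $\mathrm{Beta}(k-r,1)$, so this has probability at most $0.52^{2(k-r)}\le e^{-k/2}$.

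The sum is thus at most $(Nk)^\ell e^{-\ell k/2}\le e^{-3\ell k/8}$. Substitution in (7) completes the proof. ∎

### B. Auxiliary Lemmas for the Objective

We fit $2^H$ consecutive stages into few dimensions by repeated doubling. The losses in smoothness will be summable over the levels.

The variable is $x=(\alpha,\beta,u,v_1,\dots,v_H)$, where the blocks $v_h\in\mathbb R^p$ are unconstrained. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a small absolute constant $c_1$, set
$$K_0=40+80\|\chi'\|_\infty,\quad \omega_h=1+\Big\lfloor\frac{2^h}{8h^2}\Big\rfloor,\quad a_h=\frac{c_12^h}{h^4},\quad E_0=2K_0,\quad E_h=2E_{h-1}+3a_h .$$
Then $2^h\le E_h\le C2^h$. We choose $c_1$ so that $\sum_{i<h}a_i\le\omega_h/4$ for all $h$.

Take a complete binary tree of height $H$, with leaves ordered from left to right. A leaf is *essential* if, whenever it lies in the left subtree of a node of height $h$, at least $\omega_h-1$ leaves of that subtree follow it. The number of inessential leaves is at most
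$$\sum_h2^{H-h}(\omega_h-1)\le0.21\cdot2^H. \tag{8}$$
Label the essential leaves cyclically by the elements of $\mathcal I$. Give the other leaves any label in $\mathcal I$. A leaf with label $i$ carries the function
$$\varphi_i(x)=\chi(4\|\beta-z_i\|-1)+K_0\big(\sqrt{1+\|\alpha-e_i\|^2}-1\big).$$

Each internal node $\nu$ receives an independent uniform unit vector $\theta_\nu\in\mathbb R^p$. Suppose $\nu$ has height $h$, and its left and right children carry $F_0$ and $F_1$. Put
$$v=\frac{400v_h}{a_h},\quad\rho=\sqrt{1+\|v\|^2},\quad s=s_\nu=\frac{\langle\theta_\nu,v\rangle}\rho,\quad S=\chi(4s-2),\quad O=\chi\Big(2-\frac{2F_0}{\omega_h}\Big).$$
We call $O$ the *gate* of $\nu$. The node carries
$$F_\nu=(1-S)\big[F_0+E_{h-1}+a_h(2-(1+s)O)\big]+SF_1+a_h\int_s^1\chi(4t-1)\,dt+\frac{a_h}4\rho. \tag{9}$$
Let $F$ be the function at the root. Let $F^\circ$ be built in the same way, with all gates of height one set to zero. All these functions are nonnegative.

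**Lemma 6.** The functions $F$ and $F^\circ$ are $\Lambda$-smooth for an absolute constant $\Lambda\ge20$. Moreover, $F(0)\le C2^H$, and $\|\nabla F-\nabla F^\circ\|\le C_2$ for an absolute constant $C_2$.

*Proof.* Induction on (9) shows that any two functions of height $h$ in the same tree differ by at most $E_h$ everywhere. It also gives $F(0)\le E_0+\sum_h(E_{h-1}+4a_h)\le C2^H$.

The leaves have Hessians bounded by an absolute constant. Let $\Lambda_{h-1}\ge1$ bound the Hessians at height $h-1$. A nonnegative $\Lambda'$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2\Lambda'\phi$. Hence $\|\nabla(F_1-F_0)\|^2\le8\Lambda_{h-1}E_{h-1}$. Likewise, $\|\nabla F_0\|^2\le2\Lambda_{h-1}\omega_h$ wherever the gate varies.

The first two derivatives of $s$ and $\rho$ in $v$ are bounded by absolute constants. The blocks of $\nabla^2F_\nu$ therefore have norms at most

- $\Lambda_{h-1}(1+Ca_h/\omega_h)$ in the variables of the children;
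- $C\Lambda_{h-1}^{1/2}\big(E_{h-1}^{1/2}/a_h+\omega_h^{-1/2}\big)$ in the mixed block;
- $CE_{h-1}/a_h^2$ in $v_h$.

It follows that $\Lambda_h\le\Lambda_{h-1}(1+Ch^{-2}+Ch^82^{-h/2})$, and the product of these factors converges. The same argument applies to $F^\circ$.

Finally, the two constructions differ by at most $2a_1$ at height one. Each further level multiplies this bound by at most $1+Ca_h/\omega_h$. So $F-F^\circ$ is bounded by an absolute constant and is $2\Lambda$-smooth, which bounds its gradient. ∎

A node is *reached* at $x$ if, on the path from the root to it, every left turn has $S<1$ and every right turn has $S>0$. A point is *critical* for a function $\phi$ if $\|P\nabla\phi(x)\|\le1$ and its distance to the kernel is at most $1/20$.

**Lemma 7.** On the event of Lemma 4(c), the last leaf is reached at every critical point of $F$.

*Proof.* We show by induction that a function of height $h$ has value at most $1/4+\sum_{i\le h}a_i$ at its critical points, and that $S=1$ there along its rightmost path.

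For a leaf, put $t=\|\alpha-e_i\|$. If $t>0$, the kernel vector with first block $(\alpha-e_i)/t$ has norm at most $\sqrt3$. Criticality therefore gives
$$K_0t/\sqrt{1+t^2}\le\sqrt3+\|\nabla_\beta\varphi_i\|.$$
This forces $t<0.1$. Then $\|\beta-z_i\|\le\sqrt2/20+0.1+0.05<1/4$, so the first term of $\varphi_i$ vanishes near $x$. The same inequality now gives $t\le2/K_0$, and hence $\varphi_i\le1/4$.

For an internal node, put $\tau=-\partial F_\nu/\partial s$. Since $F_1\le F_0+E_{h-1}$,
$$\tau\ge a_h(1-S)O+a_h\chi(4s-1).$$
We claim that $\tau\ge a_h$ at a critical point. This is clear if $s\ge1/2$. If $s<1/2$, the gradient in the children's variables is $\nabla F_0$ times a factor of at least one. So $x$ is critical for $F_0$.Induction gives $F_0\le\omega_h/2$, so $O=1$, and the claim follows.

Put $\tau'=4\tau/(a_h\rho)\ge4/\rho$. Criticality in the unconstrained block $v_h$ gives
$$\|v/\rho-\tau'(\theta_\nu-sv/\rho)\|\le0.01.$$
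Taking inner products with $\theta_\nu$ and with $v/\rho$, we obtain
$$\tau'(1-s^2)\le s+0.01,\qquad1-\rho^{-2}\le0.01+\tau's\rho^{-2}. \tag{10}$$

If $s\le3/4$, the first inequality gives $s\ge-0.01$ and $\tau'<2$. Then $\rho>2$, which contradicts the second inequality. Thus $s>3/4$, $S=1$, and $x$ is critical for $F_1$. Now $\tau'=4/\rho$, and (10) gives $\rho<2$. Hence $F_\nu\le F_1+a_h$, which completes the induction. ∎

We use the sample functions
$$F(x;\xi)=F^\circ(x)+\frac\xi\pi\big(F(x)-F^\circ(x)\big),\qquad\xi\sim\mathrm{Bernoulli}(\pi).$$
Their gradients are unbiased and have variance at most $C_2^2(1/\pi-1)$.

A gradient call *unlocks* $\nu$ if $\nu$ is reached and its gate is positive in a function that the call evaluates. The call evaluates only $F^\circ$ when $\xi=0$, and both functions when $\xi=1$. It *passes* a leaf with label $i$ if the leaf is reached and $\|\beta-z_i\|<1/2$.

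**Lemma 8.** Consider any algorithm with at most $N$ calls. Outside an event of probability at most $(N+1)2^He^{-p/32}$, the following statements hold.

- (a) If a leaf is reached at a gradient call or at the output, then every essential leaf preceding it was passed at an earlier call.
- (b) If the last leaf is reached at the output, then at least $2^{H-2}$ gradient calls had $\xi=1$.

*Proof.* Fix $\nu$, and compare the run with the one in which $s_\nu$ is replaced by zero in (9). The queries of the second run are independent of $\theta_\nu$.

A call that has $s_\nu\le1/4$ and does not unlock $\nu$ gets the same answer in both runs. Here we use that a vanishing weight or gate also has vanishing gradient. By the spherical cap bound, the probability that $s_\nu>1/4$ at a query or at the output, with no earlier unlocking of $\nu$, is at most $(N+1)e^{-p/32}$. Exclude these events for all $\nu$.

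(a) We use induction on time. Let $\lambda'$ be reached, let $\lambda<\lambda'$ be essential, and let $\nu$ be their lowest common ancestor, of height $h$. Then $s_\nu>1/2$, so $\nu$ was unlocked at an earlier call. At that call, its left child had value below $\omega_h$.

Apply (9) recursively, using $E_i\ge2^i$. At that call, some reached leaf $\lambda''$ of the left subtree satisfies
$$(\text{value of }\lambda'')+(\text{number of leaves after }\lambda''\text{ in that subtree})<\omega_h .$$
Since $\lambda$ is essential, $\lambda''\ge\lambda$. If $\lambda''>\lambda$, the induction hypothesis applies. If $\lambda''=\lambda$, its value is below one, so that call passed it.

(b) By (8), at least $2^{H-2}$ nodes of height one have an essential right leaf. By (a), each such leaf is reached at some time. Its parent is therefore unlocked, which requires $\xi=1$. Again by (a), a later such node can be reached only after the right leaves of the earlier ones have been passed. So the first unlocking times are distinct. ∎

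### C. Oracle Complexity

**Theorem 2.** There are absolute constants $c_0,c>0$ with the following property. Let $d,\kappa,T\ge1/c_0$, $T\le e^{c_0\sqrt d}$, $\sigma\ge0$ and $d\le M\le c_0d^2$. Suppose an $M$-bit algorithm with $N_g+N_A\le e^{c_0\sqrt d}$ solves every instance in dimension $d$ that satisfies Assumptions 1–3. Then
$$N_A\ge c\,\frac{L\Delta}{\epsilon^2}\min\Big\{\kappa,\frac d{\sqrt M}\Big\},\qquad N_g\ge c\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).$$

*Proof.* **The instance.** Put $N=N_g+N_A$, $n=\lfloor d/8\rfloor$ and $p=\lceil\sqrt d\rceil$. Let $k$ be the least even integer with
$$k\ge\max\{8\sqrt M,\ 6\cdot10^8n/\kappa\}.$$
Let $H$ be the largest integer with $C\Lambda2^H\le T$, where $C$ is from Lemma 6. For small $c_0$, we have $k\le n/32$, $Nk\le e^{k/8}$, $H\ge6$ and $2(n+2k)+pH\le d$.

Pad the variable with unused coordinates, and set
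$$f(x;\xi)=\frac{\Lambda\epsilon^2}LF\Big(\frac{Lx}{\Lambda\epsilon};\xi\Big),\qquad A=\frac{\kappa L}3[A_0\ \ 0],\qquad\frac1\pi=1+\frac{\sigma^2}{C_2^2\epsilon^2}.$$
By Lemmas 4 and 6, Assumptions 1 and 2 always hold, and Assumption 3 holds with probability at least $0.9$. The algorithm therefore succeeds on this random instance with probability at least $0.45$.

After rescaling, an $\epsilon$-stationary output is critical for $F$. The exceptional events of Lemmas 4(c) and 8 each have probability at most $0.1$. By Lemma 7, with probability at least $0.25$, the output reaches the last leaf and both conclusions of Lemma 8 hold. Call this event $\mathcal G$.

**Gradient calls.** The expected number of gradient calls with $\xi=1$ is at most $\pi N_g$. By Lemma 8(b), it is at least $2^{H-2}/4$. This proves the bound on $N_g$.

**Product calls.** Put $T_e=2^{H-1}$. On $\mathcal G$, the first $T_e$ essential leaves are passed, and their first passage times increase strictly.

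Condition on the seed, the vectors $\theta_\nu$, and the Bernoulli variables indexed by the step counter. All of these are independent of $U$. Given $\mathcal I$, any gradient call can now be answered with one key test.

For an integer $\ell\le k/2$, let $Q=\lfloor\ell n/(512k)\rfloor$. A starting step, a memory state and a candidate for $\mathcal I$ define a deterministic procedure. It runs the algorithm from that step and state. It halts when the algorithm stops, after step $N$, or just before its $(Q+1)$-st product call. By Lemma 5, each such procedure obtains $\ell$ distinct keys with probability at most $e^{-\ell k/8}$.

Suppose first that $T_e\ge k$, and take $\ell=k/2$. Since $M\le k^2/64$, the probability that any of these procedures succeeds is at most
$$N\,2^M\,2^k\,e^{-k^2/16}\le0.1 .$$
Thus there is an outcome in $\mathcal G$ on which none succeeds. Split its passages into $\lfloor T_e/\ell\rfloor$ groups of $\ell$ consecutive passages. The groups occupy disjoint time intervals, and each presents $\ell$ distinct keys. Each interval therefore contains more than $Q$ product calls, which gives
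$$N_A\ge\frac{T_e\,n}{1024\,k}. \tag{11}$$

If $T_e<k$, take $\ell=T_e/2\ge16$ and use only the initial step and state. The union bound becomes $2^ke^{-2k}\le0.1$, and (11) follows again.

Finally, $T_e\ge cT$ and $n/k\ge c\min\{\kappa,d/\sqrt M\}$. ∎

**Corollary 1.** In the parameter range of Theorem 2, suppose that $B\le c\sqrt d$ and $M\ge CdB$. The optimal number of product calls equals
$$\frac{L\Delta}{\epsilon^2}\min\Big\{\kappa,\frac d{\sqrt M}\Big\}$$
up to a factor $B^{O(1)}$ in each of the following cases:

- Assumptions 1 and 2 hold, and $M\le d^2/\kappa^2$;
- Assumptions 1–3 hold, and $T\ge d$.

The optimal order of gradient calls is attained at the same time.

*Proof.* Combine Theorem 2 with Theorem 1(a), or with Theorem 1(b) for $q=Cd\sqrt{B/M}$ when this value is below $\kappa$. ∎

## V. Conclusions

This paper showed that the dependence of light methods on the conditioning of the constraints is forced by their memory. With nearly quadratic memory, $d$ products suffice. Below a small constant times $d^2$ bits, the number of products grows like $\epsilon^{-2}$. Below $d^2/\kappa^2$ bits, it also carries the full factor $\kappa$. The optimal number of stochastic gradients is the same in all these regimes.

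Apart from logarithmic factors, one case remains open for $T\ge d$. When Assumption 3 fails and $d^2/\kappa^2<M\le c_0d^2$, the lower bound still holds, but we have not proved a matching upper bound.
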